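# The Predictive Least-Squares Principle for Unordered Data

Claude

*Autonomous unpublished manuscript*

The predictive least-squares criterion depends on the order in which the data are processed. We find what remains of it after a search among $e^b$ orders, by determining its $e^{-b}$-quantile over all $n!$ orders. Consider any individual linear regression data set whose standardized regressors and responses have subgaussian empirical tails. For all $b$ above a constant, the quantile equals the residual sum of squares plus $\tau\ln^+(n/b)$, up to a bounded term, where $\tau$ is the leverage-weighted sum of squared residuals.

For independent, identically distributed subgaussian data and finitely many nested models, the estimated number of parameters is therefore consistent if and only if $b=o(n)$. In particular, Rissanen's minimum over all orders is inconsistent. So is his greedy ordering, for normal errors and regressors in general position. For normal data with $k\to\infty$ regressors, $k=o(\sqrt n)$, and $b/n\to\alpha\in(0,\infty]$, we find the exact limiting penalty per parameter. It is the value of a transport problem under an information constraint, and exactly one such $\alpha$ gives asymptotically efficient selection.

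## 1. Introduction

The predictive least-squares (PLS) principle of Rissanen (1986) judges a set of regressors by the errors accumulated when each observation is predicted from its predecessors. It has no penalty term, yet it estimates the number of parameters consistently. That theorem concerns a sequence whose order is given. Regression data are usually an unordered list, and for these Rissanen proposed to minimize the accumulated error over all orders. As a practical substitute he gave a greedy ordering, which he used in his numerical example. His consistency theorem covers neither proposal.

An order chosen after seeing the responses carries information about them, so the predictions are no longer entirely honest. In this paper we ask how much of this the principle can tolerate. The answer is that a search among $e^b$ orders cancels the penalty earned on about the first $b$ observations, and no more. Consistency therefore survives a search of any subexponential size, and it is lost in a search of exponential size.

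The same analysis compares the classical criteria on a single scale. The penalties of Schwarz (1978), Hannan & Quinn (1979) and Mallows (1973) all arise as quantiles of one distribution, that of the accumulated prediction error over the orders. The last of them lies in the exponential range, which we resolve exactly for normal data with many regressors.

For a given order the principle, which is related to the prequential approach of Dawid (1984), is well understood. Hemerly & Davis (1989) proved strong consistency for autoregressions. Wei (1992) treated stochastic regression and decomposed the criterion into a fit and a logarithmic penalty, also for misspecified models. Ing (2007) obtained a range of penalties by omitting an initial part of the sum, and a similar range is known for cross-validation (Shao, 1997). None of these results allows the order to depend on the responses. Grünwald & de Rooij (2005, Section 5.3) point out that their own analysis of predictive codes stops applying under Rissanen's minimization. Kontkanen, Myllymäki & Tirri (2001) report classification experiments which suggest that averaging over orders is preferable to optimizing over them. Our results give a reason for this preference in regression.

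## 2. Accumulated prediction errors

The data are $(x_i,y_i)$, $i=1,\dots,n$, where $x_i\in\mathbb R^k$ holds the first $k$ regressors. For a set $S$ of observations put

$$\Gamma_S=\sum_{i\in S}x_ix_i^{\mathsf T},\qquad R(S)=\min_\theta\sum_{i\in S}(y_i-x_i^{\mathsf T}\theta)^2 .$$

We write $R(k)$ for the residual sum of squares of all the data. An inequality between a symmetric matrix and a number refers to all the eigenvalues.

Given an order $\pi$, the subscript $t$ denotes the observation processed at time $t$. The set of the first $t$ observations is $S_t$, its matrix is $\Gamma_t$, and its least-squares estimate is $\hat\theta_t$. We start the predictions as Rissanen does. At time $t$ we fit the first $j$ regressors, where $j\le k$ is the largest number for which these are linearly independent on $S_{t-1}$. If $j=0$, the prediction is zero. With $e_t$ the resulting error, the criterion is

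$$I(\pi,k)=\sum_{t=1}^n e_t^2 .$$

When $\Gamma_{t-1}$ is invertible, put $\mu_t=x_t^{\mathsf T}\Gamma_{t-1}^{-1}x_t$ and $h_t=x_t^{\mathsf T}\Gamma_t^{-1}x_t=\mu_t/(1+\mu_t)$. The usual recursions are

$$\hat\theta_t-\hat\theta_{t-1}=\Gamma_t^{-1}x_te_t,\qquad w_t^2:=R(S_t)-R(S_{t-1})=\frac{e_t^2}{1+\mu_t}. \tag{2.1}$$

If $\Gamma_T$ is invertible, they give the decomposition of Wei (1992):

$$I(\pi,k)-R(k)=P_T+\sum_{t>T}p_t,\qquad p_t=e_t^2h_t=w_t^2\mu_t, \tag{2.2}$$

where $P_T=\sum_{t\le T}e_t^2-R(S_T)$. A new observation raises the residual sum of the model in use by at most $e_t^2$, and a new regressor cannot raise it. Hence $P_T\ge0$, and in particular $I(\pi,k)\ge R(k)$.

Let $\mathsf P_\pi$ refer to a uniformly random order, with the data held fixed. For $b>0$ define

$$I_b(k)=\min\{v:\ \mathsf P_\pi(I(\pi,k)\le v)\ge e^{-b}\}. \tag{2.3}$$

This is a symmetric function of the data. It is the median over the orders for $b=\ln2$, and it is Rissanen's minimum for $b\ge\ln n!$.

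The quantile describes a search of size $e^b$. Indeed, the best of $M\ge2$ independent random orders has a value between $I_{2\ln M}(k)$ and $I_{(\ln M)/2}(k)$ with probability at least $1-M^{-1}-e^{-\sqrt M}$.

We also consider Rissanen's *greedy order*. At each step it takes the unprocessed observation on which the current predictor makes the smallest absolute error.

## 3. Linear regression

Our first result needs no distribution for the data. Suppose that the design has full rank, and let $r_i$ be the least-squares residuals. Put

$$\ell_i=x_i^{\mathsf T}\Gamma_n^{-1}x_i,\qquad \tau(k)=\sum_{i=1}^n\ell_ir_i^2,\qquad \ln^+z=\max(\ln z,0).$$

**THEOREM 1** *For every $A>0$ there are numbers $C$ and $b_0$, depending only on $A$, with the following property. If a data set of full rank satisfies*

$$\frac1n\sum_{i=1}^n\exp\frac{n\ell_i+y_i^2}{A}\le2, \tag{3.1}$$

*then for all $b\ge b_0$*

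$$\Big|\,I_b(k)-R(k)-\tau(k)\ln^+\frac nb\,\Big|\le C. \tag{3.2}$$

The proof is given in Appendix A. Condition (3.1) bounds the tails of the responses and of the standardized regressors, and it implies $k\le A$. It does not require a linear model to fit.

In a correct model with constant variance $\sigma^2$, the number $\tau(k)$ is close to $k\sigma^2$. A fixed $b$ then gives the Schwarz penalty $k\sigma^2\ln n$. A search among $e^{\sqrt n}$ orders halves it. The choice $b=n/(\ln n)^\gamma$ gives the Hannan–Quinn penalty $\gamma k\sigma^2\ln\ln n$. For $b$ of order $n$ or larger, the penalty is bounded.

## 4. Consistency

Let there be a fixed number $K$ of regressors. Let the observations be independent copies of $(x,y)$, where

$$y=\theta_1x^{(1)}+\dots+\theta_mx^{(m)}+\varepsilon,\qquad 0\le m<K, \tag{4.1}$$

and $\theta_m\ne0$ if $m>0$. We assume that $\mathsf Exx^{\mathsf T}$ is nonsingular, that $\mathsf E\exp\{a(|x|^2+\varepsilon^2)\}<\infty$ for some $a>0$, and that $\mathsf E(\varepsilon\mid x)=0$ and $\mathsf E(\varepsilon^2\mid x)>0$ almost surely. The variance may depend on $x$.

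Let $b_n$ be a nonrandom sequence bounded away from zero, and let $\hat k(n)$ minimize $I_{b_n}(k)$ over $0\le k\le K$.

**THEOREM 2** *Under these assumptions:*

(i) *$\hat k(n)\to m$ in probability if and only if $b_n/n\to0$. In particular, the minimum over all orders is inconsistent.*

(ii) *For $b_n=n/(\ln n)^\gamma$, we have $\hat k(n)\to m$ almost surely if $\gamma>2$, but not if $0<\gamma<2$.*

By the remark after (2.3), part (i) also holds for the best of $M_n\to\infty$ random orders, with $b_n=\ln M_n$.

The greedy order need not attain the minimum, so one might hope that it retains enough of the penalty. It does not.

**THEOREM 3** *Assume also that $\varepsilon$ is normal and independent of $x$, and that $\mathsf P(u^{\mathsf T}x=0)=0$ for every $u\ne0$. There is a constant $C$ such that, for each $k\ge m$, the greedy order satisfies $I(\pi,k)\le R(k)+C$ with probability tending to one. The resulting estimate of $m$ is inconsistent.*

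Both theorems are proved in Appendix B.

## 5. Efficiency

When $b$ is proportional to $n$, the bounded term in (3.2) decides the selection. We determine the penalty in this range when there are many regressors. Let the observations be independent copies of

$$y=\sum_{j\ge1}\theta_jx^{(j)}+\varepsilon,\qquad\sum_j\theta_j^2<\infty, \tag{5.1}$$

where the $x^{(j)}$ are standard normal, $\varepsilon$ is $N(0,\sigma^2)$ with $\sigma>0$, and all are independent. Centred normal regressors with nonsingular correlations reduce to this case, because Gram–Schmidt orthogonalization changes no prediction.

A *coupling* will mean a joint law of a standard normal variable $Z$ and a variable $U$ uniform on $(0,1)$. One may think of $Z$ as the error of an observation and of $U$ as its relative position in the order. With MI denoting mutual information in natural units, define

$$\lambda(\alpha)=\inf\{\mathsf E(Z^2/U):\ \mathrm{MI}(Z,U)\le\alpha\},\qquad0<\alpha\le\infty. \tag{5.2}$$

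We show in Lemma 2 that $\lambda$ decreases continuously from $\lambda(0+)=\infty$ to

$$\lambda(\infty)=\kappa=\mathsf E\,\frac{Z^2}{F(|Z|)}\approx1.33,$$

where $F$ is the distribution function of $|Z|$. There is exactly one $\alpha^*$ with $\lambda(\alpha^*)=2$.

**THEOREM 4** *In model (5.1), let $k\to\infty$, $k=o(\sqrt n)$ and $b/n\to\alpha\in(0,\infty]$. Then*

$$\frac{I_b(k)-R(k)}{k\sigma^2}\to\lambda(\alpha)\quad\text{in probability.}$$

Thus Mallows' penalty $2k\sigma^2$ is that of the $e^{-\alpha^*n}$-quantile, and the level involves neither $\sigma$ nor $\theta$. The minimum over all orders charges only about two thirds of Mallows' penalty.

Put $a_k=\sum_{j>k}\theta_j^2$ and $L(k)=na_k+k\sigma^2$. For $k=o(n)$, the excess mean square prediction error of the fit with $k$ regressors is asymptotically $L(k)/n$. Fix $0<\gamma<\frac12$. Following Shibata (1981), we call a selection $\hat k$ from $1\le k\le n^\gamma$ *efficient* if $L(\hat k)/\min L(k)\to1$ in probability, the minimum being over the same range.

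**THEOREM 5** *In model (5.1), let $b/n\to\alpha\in(0,\infty]$, and let $\hat k$ minimize $I_b(k)$ over $1\le k\le n^\gamma$. Then $\hat k$ is efficient for every $\theta$ with infinitely many nonzero components if and only if $\alpha=\alpha^*$.*

The proofs are given in Appendix C. Theorems 2 and 5 show that the minimum over all orders is neither consistent nor efficient. The median is consistent, and one particular exponential quantile is efficient. We do not claim a fast algorithm for computing the latter.

## Appendix A

Throughout the appendices, $c$ and $C$ denote positive constants that may change from line to line. We write $\langle g\rangle$ for the average of $g$ over the $n$ observations.

We begin by showing that orders with a bounded penalty exist, and that they are not too rare.

**LEMMA 1** *Suppose that $\Gamma_n\ge n/2$ and $\langle|x|^4+y^4\rangle\le B$. There is a number $C_1$, depending only on $k$ and $B$, such that*

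$$\mathsf P_\pi\{I(\pi,k)\le R(k)+C_1\}\ge e^{-C_1n}.$$

*Proof.* We find $k$ large groups of observations, then a hyperplane near which every group has many members, and finally order the data by distance from that hyperplane.

*The groups.* Put $M^2=4B$, and set aside the observations with $|x|>M$ or $|y|>M$. By the Cauchy–Schwarz inequality they contribute at most $n/4$ to $u^{\mathsf T}\Gamma_nu$, for any unit vector $u$. Partition the ball $|x|\le M$ into $N$ cells of diameter at most $\eta$. Call a cell rich if it contains at least $n/(8NM^2)$ of the remaining observations. The other cells contribute at most $n/8$. Hence for every unit $u$ some observation in a rich cell has $|u^{\mathsf T}x|>1/3$.

Choose such observations $z_1,\dots,z_k$ in turn. For $z_j$ use a vector $u$ that is supported on the first $j$ coordinates and orthogonal to $z_1,\dots,z_{j-1}$. In the matrix with these rows, each leading principal minor is in absolute value at least one third of the preceding one. All are therefore at least $3^{-k}$ in absolute value, whatever $\eta$ is.

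Let $G_j$ consist of the remaining observations in the cell of $z_j$. A *transversal* is a choice of one observation from each $G_j$. Take $\eta=\eta(k,M)$ so small that the leading minors of every transversal are at least $3^{-k}/2$ in absolute value. Then the $G_j$ are disjoint, $|G_j|\ge cn$, and the leading submatrices of all transversals have inverses of norm at most $C$.

*The hyperplane.* Draw a transversal uniformly, and let $\theta_0$ interpolate it, so that $|\theta_0|\le C$. Let $d_j(q)$ be the $q$th smallest value of $|y_i-x_i^{\mathsf T}\theta_0|$ in $G_j$.

Condition on the choices from the other groups. They confine $\theta_0$ to a line, on which each $i\in G_j$ determines a point with arc-length coordinate $s_i$. These points lie in an interval of length $C$. Number them increasingly from $1$ to $g=|G_j|$. If number $p$ is drawn, observation $i$ has residual at most $M|s_i-s_p|$ in absolute value. Thus, for $q\le g$,

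$$d_j(q)\le M\,(s_{\min(g,\,p+q-1)}-s_{\max(1,\,p-q+1)}).$$

When we sum over $p$, each gap between consecutive points is counted at most $2q$ times. Hence $\mathsf Ed_j(q)\le Cq/n$.

Let $2^L$ be the largest power of two not exceeding $\min_j|G_j|$. Then $\mathsf E\sum_{l=0}^L\sum_jd_j(2^l)\le C$, and we can fix a transversal with

$$\sum_{l=0}^L\sum_{j=1}^kd_j(2^l)^2\le C. \tag{A.1}$$

*The orders.* Sort each $G_j$ by absolute residual, with the drawn observation first. Let $B_l$ consist of the first $2^l$ members of each group. It is a disjoint union of $2^l$ transversals, and we have

$$\Gamma_{B_l}\ge c2^l,\qquad R(B_l)\le2^l\sum_jd_j(2^l)^2 .$$

Process $B_0$ in the order of the groups, then the blocks $B_l\setminus B_{l-1}$ for $l=1,\dots,L$, and then all other observations. The order inside each of these later blocks is arbitrary.

The first $k$ errors are bounded, by the bound on the leading submatrices. In the block $B_l\setminus B_{l-1}$ we have $\mu_t\le C2^{-l}$ and $\sum w_t^2\le R(B_l)$. By (A.1), these blocks together contribute at most $C$ to (2.2).

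In the last block $\Gamma_{t-1}\ge cn$. Since $\hat\theta_{t-1}^{\mathsf T}\Gamma_{t-1}\hat\theta_{t-1}\le n\langle y^2\rangle$, the estimates are bounded, and this block contributes

$$\sum p_t\le C\langle(y^2+|x|^2)|x|^2\rangle\le C. \tag{A.2}$$

Finally, let $m_1,m_2,\dots$ be the sizes of the nonempty blocks, counting $B_0$ as $k$ singletons. The fraction of orders of the form described is $\prod m_i!/n!$, and

$$\ln\frac{n!}{\prod m_i!}\le\sum m_i\ln\frac n{m_i}\le\sum\sqrt{m_in}\le Cn .\qquad\square$$

*Proof of Theorem 1.* We use two facts about a uniform permutation and nonnegative functions $g_t$ on $\{1,\dots,n\}$:

$$\mathsf E_\pi\prod_tg_t(\pi(t))\le\prod_t\langle g_t^2\rangle^{1/2},\qquad\operatorname{var}_\pi\sum_tg_t(\pi(t))\le2\sum_t\langle g_t^2\rangle. \tag{A.3}$$

The first is the permanent inequality of Carlen, Lieb & Loss (2006). The second follows from the variance formula of Hoeffding (1951).

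By Gram–Schmidt orthogonalization we may take $\Gamma_n=n\,\mathrm{Id}$. Then $n\ell_i=|x_i|^2$ and $\tau=\langle r^2|x|^2\rangle$. Also $|\hat\theta_n|^2\le\langle y^2\rangle\le A$, so $r_i^2\le2y_i^2+2A|x_i|^2$. By (3.1), all fixed moments of $x$, $y$ and $r$ are bounded in terms of $A$.

Each component $f$ of $xx^{\mathsf T}-\mathrm{Id}$ or of $xr$ has average zero and a bounded exponential moment. Hence $\langle e^{sf}\rangle\le e^{Cs^2}$ for $|s|\le c$. By (A.3) and Markov's inequality, its sum over $S_t$ exceeds $t\delta$ in absolute value with probability at most $2e^{-ct\delta^2}$, for $\delta\le1$.

For $a\ge1$ and $16a\le T\le n$, put $\delta_t=(a/t)^{1/4}$. Let $E(a,T)$ be the event that

$$\|\Gamma_t/t-\mathrm{Id}\|\le\delta_t\quad\text{and}\quad\Big|\sum_{s\le t}x_sr_s\Big|\le t\delta_t\qquad(T\le t\le n).$$

Its complement has probability at most

$$C\sum_{t\ge T}e^{-c\sqrt{at}}\le C'e^{-c'\sqrt{aT}}. \tag{A.4}$$

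On $E(a,T)$ we have $|\hat\theta_t-\hat\theta_n|\le2\delta_t$. For $t>T$, therefore, $\phi_t(\pi(t))\le p_t\le\psi_t(\pi(t))$, where, with $d=\delta_{t-1}$,

$$\phi_t(i)=\frac{1-d}t(|r_i|-2d|x_i|)_+^2|x_i|^2,\qquad\psi_t(i)=\frac{1+2d}t(|r_i|+2d|x_i|)^2|x_i|^2 .$$

For either choice $g_t=\phi_t$ or $g_t=\psi_t$ we have $|\langle g_t\rangle-\tau/t|\le C\delta_{t-1}/t$ and $\langle g_t^2\rangle\le C/t^2$. Hence

$$\Big|\sum_{t>T}\langle g_t\rangle-\tau\ln\frac nT\Big|\le C,\qquad\sum_{t>T}\langle g_t^2\rangle\le\frac CT. \tag{A.5}$$

*Lower bound.* Let $b\ge1$. Take $a=b$ and $T=\lceil Lb\rceil$, with $L\ge16$ so large that (A.4) is at most $e^{-b}/4$. If $T\ge n$, the inequality $I_b(k)\ge R(k)$ suffices. Otherwise (A.3), (A.5) and $e^{-z}\le1-z+z^2/2$ give

$$\mathsf E_\pi\exp\Big\{-b\sum_{t>T}\phi_t(\pi(t))\Big\}\le\exp\Big\{-b\sum_{t>T}\langle\phi_t\rangle+b^2\sum_{t>T}\langle\phi_t^2\rangle\Big\}\le\exp\Big\{-b\tau\ln\frac nT+Cb\Big\}.$$

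The sum of the $\phi_t(\pi(t))$ is thus below $\tau\ln(n/T)-C-3$ with probability at most $e^{-3b}<e^{-b}/4$. By (2.2), a fraction less than $e^{-b}$ of the orders have a penalty below this number. This gives the lower bound in (3.2).

*Upper bound.* Take $a=1$. By (A.3)–(A.5) and Chebyshev's inequality, for $16\le T\le n$,

$$\mathsf P_\pi\Big\{E(1,T)\text{ holds and }\sum_{t>T}p_t\le\tau\ln\frac nT+C\Big\}\ge1-\frac CT. \tag{A.6}$$

By Markov's inequality, the average of $|x|^4+y^4$ over $S_T$ is at most some $B=B(A)$ with probability at least $3/4$. For $T\ge T_0(A)$, both events hold with probability at least $1/2$.

These events depend only on the set $S_T$ and on the order after time $T$. Given those, the order inside $S_T$ is uniform, and on the two events Lemma 1 applies to $S_T$. Consequently

$$\mathsf P_\pi\{I(\pi,k)\le R(k)+\tau\ln(n/T)+C\}\ge\tfrac12e^{-C_1T}.$$

Take $T=\min(n,\lfloor b/(2C_1)\rfloor)$. If $T=n$, apply Lemma 1 directly. Otherwise $T\ge T_0$ and the right-hand side is at least $e^{-b}$, provided that $b_0$ is large. This gives the upper bound. $\square$

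## Appendix B

*Proof of Theorem 2.* Orthonormalize the regressors in the population. Put $v_j=\mathsf E(\varepsilon x^{(j)})^2>0$ and $Z_j=n^{-1/2}\sum_ix_i^{(j)}\varepsilon_i$. By the strong law, (3.1) holds for all large $n$ and all $1\le k\le K$, with a nonrandom $A$. For $k=0$, formula (3.2) is trivial with $\tau=0$.

The strong law and the law of the iterated logarithm also give, almost surely,

$$\tau(k)\to\sum_{j\le k}v_j,\qquad R(k)=\sum_i\varepsilon_i^2-\sum_{j\le k}Z_j^2+o(1)\qquad(k\ge m).$$

For $k<m$ we have $R(k)-R(m)\ge cn$ eventually.

If $\inf b_n\le b<b_0$, then (3.2) remains true with $O_p(1)$ in place of $C$. The lower bound follows from $I_b\ge I_{b_0}$. For the upper bound, use (A.6) with a fixed $T$ such that $C/T<\frac12(1-e^{-\inf b_n})$. When both the data and the order are random, $P_T$ is finite and its law does not depend on $n$. By Markov's inequality, its fixed conditional quantiles given the data are $O_p(1)$, which is what is needed.

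The penalty of model $m$ is thus $O_p(\ln n)$, and almost surely $O(\ln n)$ if $b_n\to\infty$. This excludes the models $k<m$. For $k>m$,

$$I_b(k)-I_b(m)=\sum_{j=m+1}^k\Big\{(v_j+o(1))\ln^+\frac nb-Z_j^2\Big\}+\xi_n. \tag{B.1}$$

Here $\xi_n=O_p(1)$, and $|\xi_n|$ is eventually below a nonrandom constant when $b\ge b_0$.

If $b_n/n\to0$, then (B.1) tends to infinity in probability. If $b_n\ge cn$ along a subsequence, then along it $I_b(m+1)-I_b(m)\le C-Z_{m+1}^2$ eventually. The right-hand side is negative with a positive limiting probability. This proves (i).

In (ii) we have $\ln(n/b_n)=\gamma\ln\ln n$, while $\limsup Z_j^2/\ln\ln n=2v_j$ almost surely. Both assertions follow from (B.1). $\square$

We shall need two forms of the Vapnik–Chervonenkis inequality. For a class of sets of dimension $d\le n$, the empirical frequencies $\mathsf P_n$ satisfy

$$\mathsf P\{\sup|\mathsf P_n-\mathsf P|>\eta\}\le8(en/d)^de^{-n\eta^2/32} \tag{B.2}$$

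(Devroye, Györfi & Lugosi, 1996, Chapters 12 and 13). For fixed $d$, with probability tending to one, $\mathsf P_n\ge\frac12\mathsf P-C(\ln n)/n$ on the whole class (Anthony & Shawe-Taylor, 1993).

*Proof of Theorem 3.* The case $k=0$ is trivial, so fix $k\ge\max(m,1)$. By compactness, $\sup_{|u|=1}\mathsf P(|u^{\mathsf T}x|\le a)\to0$ as $a\to0$. By (B.2), for each $\zeta>0$ and with probability tending to one,

$$\Gamma_S\ge c(\zeta)n\quad\text{whenever }|S|\ge\zeta n/2. \tag{B.3}$$

Fix a small $a$. Since $\varepsilon$ is normal, the set $\{|y-x^{\mathsf T}\vartheta|<\rho,\ |u^{\mathsf T}x|\ge a\}$ has probability at least $c\rho$ for all $|\vartheta|\le1$, $|u|=1$ and $\rho\le1$. These sets form a class of finite dimension. The second inequality above gives, with probability tending to one,

$$\sum_{i:\,|y_i-x_i^{\mathsf T}\vartheta|<\rho}x_ix_i^{\mathsf T}\ge c_1n\rho\qquad(|\vartheta|\le1,\ n^{-2/3}\le\rho\le1). \tag{B.4}$$

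*The first $k$ steps.* Put $A_L=\{i:|y_i|\le L(1+|x_i|)/n\}$. The conditional density of $y$ is bounded. Hence, for $g\ge0$, the expected sum of $g$ over all $j$-tuples of distinct members of $A_L$ is at most

$$(CL)^j\,\mathsf E\Big\{g(x_1,\dots,x_j)\prod_{i\le j}(1+|x_i|)\Big\}.$$

Take for $g$ the indicator of a large norm or a small determinant. It follows that, for fixed $L$, the regressors in $A_L$ are uniformly $O_p(1)$. So are the inverses of all matrices formed by the first $j$ coordinates of $j$ distinct members, $j\le k$. Also, the $k$ smallest values of $|y_i|$ are $O_p(1/n)$, since $y$ has a continuous positive density.

Suppose that $t\le k$ and that the coefficients used at time $t$ are $O_p(1/n)$, as they are for $t=1$. One of the $k$ observations with smallest $|y_i|$ is unprocessed, so $e_t=O_p(1/n)$. The chosen observation then belongs to $A_L$ with probability close to one when $L$ is large. The new interpolating coefficients are therefore again $O_p(1/n)$. By induction,

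$$P_k=o_p(1),\qquad\hat\theta_k=o_p(1),\qquad\operatorname{tr}\Gamma_k^{-1}=O_p(1).$$

*The later steps.* Let $T$ be the first $t>k$ at which $|\hat\theta_{t-1}|>1$, or $|e_t|>1$, or $t>\zeta n$. Consider the times $k<t<T$.

Every observation whose current error is smaller than $|e_t|$ has already been processed. If $|e_t|\ge n^{-2/3}$, then (B.4) gives $\Gamma_{t-1}\ge c_1n|e_t|$, and so

$$|\hat\theta_t-\hat\theta_{t-1}|\le\frac{|x_t|}{c_1n},\qquad p_t\le\frac{|x_t|^2}{c_1n}.$$

The steps with $|e_t|<n^{-2/3}$ contribute at most $n^{-1/3}$ to $\sum p_t$. Since $|\Gamma_t^{-1}x_t|^2\le\operatorname{tr}\Gamma_{t-1}^{-1}-\operatorname{tr}\Gamma_t^{-1}$, they move the estimate by at most $n^{-1/6}(\operatorname{tr}\Gamma_k^{-1})^{1/2}$ in total. With probability tending to one, therefore, $\sum_{k<t<T}p_t\le C$ and

$$|\hat\theta_{T-1}|\le c_1^{-1}(\zeta\langle|x|^2\rangle)^{1/2}+o_p(1)<1,$$

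provided that $\zeta$ is small.

It follows that $|e_T|>1$ or $T>\zeta n$. By (B.4) or (B.3), respectively, $\Gamma_{T-1}\ge cn$. The remaining steps cost at most $C$, as in (A.2). The constants can be taken nonrandom, by the law of large numbers.

The greedy criterion for $m+1$, minus that for $m$, is thus at most $C-Z_{m+1}^2$ with probability tending to one. Inconsistency follows as before. $\square$

## Appendix C

**LEMMA 2** *The function $\lambda$ is finite, convex and nonincreasing on $(0,\infty)$. It tends to infinity at zero, and to $\lambda(\infty)=\kappa\in(1,2)$ at infinity. The equation $\lambda(\alpha)=2$ has exactly one solution.*

*Proof.* Mutual information is convex in the joint law when the marginals are fixed, which gives convexity. Without a constraint, $\mathsf E(Z^2/U)$ is least when $Z^2$ and $1/U$ are oppositely ordered, that is, for $U=F(|Z|)$. Clearly $\kappa>1$. Since $F(z)\ge zF'(z)$, splitting the integral at $z=1$ gives $\kappa\le\frac12+1/F(1)<2$.

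Partition $(0,1]$ at the points $(1+\delta)^{-j}$, and draw $U$ uniformly from the interval containing $F(|Z|)$. The information is the entropy of the partition, which is finite, and the cost is at most $(1+\delta)\kappa$. This gives the limit at infinity. Merging all the intervals above a small partition point makes the entropy as small as we please and keeps the cost finite.

As $\alpha\to0$, the couplings approach independence by Pinsker's inequality, and under independence the cost is infinite. The last assertion now follows from convexity. $\square$

Until the proof of Theorem 5, we work along any sequence with $k\to\infty$ and $k=o(\sqrt n)$. We absorb the omitted regressors into the error, whose variance becomes $\sigma^2+a_k\to\sigma^2$, and rescale. Thus $y=x^{\mathsf T}\theta+\varepsilon$, with $|\theta|$ bounded and $\varepsilon$ standard normal and independent of $x$.

*With high probability* will mean with probability $1-O(1/n)$. By Chebyshev's inequality, with high probability $\langle\varepsilon^2\rangle\le2$ and $\langle\varepsilon^4\rangle\le4$. Then

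$$R(D)\le\sum_{i\in D}\varepsilon_i^2\le2\sqrt{n|D|}\quad\text{for every set }D. \tag{C.1}$$

We use two facts about an $s\times k$ standard normal matrix (Davidson & Szarek, 2001). Its largest singular value has mean at most $\sqrt s+\sqrt k$, and for $s\ge k$ its smallest has mean at least $\sqrt s-\sqrt k$. A function of the matrix that is 1-Lipschitz in the Frobenius norm deviates from its mean by more than $z$ with probability at most $2e^{-z^2/2}$.

The next lemma says that, after an initial fraction of the data, no order can gain much by manipulating the leverages.

**LEMMA 3** *Fix $u\in(0,1)$ and $\eta>0$. With high probability:*

(i) *every $S$ with $|S|\ge un/2$ has $cn\le\Gamma_S\le2n$, and its least-squares estimate is within $C$ of $\theta$, where $c$ and $C$ depend only on $u$;*

(ii) *every order satisfies $\sum_{t>un}w_t^2\,|\mu_t-k/t|\le\eta k$.*

*Proof.* The bound $\Gamma_n\le2n$ follows from the facts just quoted. The slabs $\{|v^{\mathsf T}x|\le u/8\}$, $|v|=1$, form a class of dimension $O(k)$. By (B.2), each contains at most $un/4$ observations. This gives the lower bound on $\Gamma_S$. The bound on the estimate then follows from $\langle\varepsilon^2\rangle\le2$.

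For (ii), fix a small $\delta$, and let $X_S$ be the design matrix of $S$. The Euclidean norm of its $d$ largest singular values is 1-Lipschitz, and so is that of its $d$ smallest. Indeed, these are the maximum and the minimum of $\|X_SV\|_F$ over orthonormal $d$-frames $V$. Apply the deviation bound with $z=2\sqrt n$, and sum over the at most $2^n$ sets in (i). For every such set, all but $2d$ singular values lie within $\sqrt k+2\sqrt{n/d}$ of $\sqrt{|S|}$. For a fixed large $d$, therefore, all but $2d$ eigenvalues of $\Gamma_S/|S|$ lie in $[1-\delta,1+\delta]$.

Given an order, divide the times $t>un$ into at most $2/\delta$ blocks of length at most $\delta n$. Let $S$ and $S'$ be the sets processed before and after a block. Inside the block,

$$x_t^{\mathsf T}\Gamma_{S'}^{-1}x_t\le\mu_t\le x_t^{\mathsf T}\Gamma_S^{-1}x_t .$$

Let $\Pi$ project onto the span of the at most $4d$ exceptional eigenvectors of $\Gamma_S$ and $\Gamma_{S'}$. If $\big||x_t|^2-k\big|\le\delta k$ and $|\Pi x_t|^2\le\delta k$, then $|\mu_t-k/t|\le C\delta k/n$, with $C$ depending only on $u$. As $\sum w_t^2\le2n$, such times contribute at most $C\delta k$ in all.

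At every other time, (i) gives

$$w_t^2|\mu_t-k/t|\le\frac Cn(\varepsilon_t^2+|x_t|^2)(k+|x_t|^2). \tag{C.2}$$

The event $\big||x|^2-k\big|>\delta k$ has probability exponentially small in $k$. By Chebyshev's inequality, the observations on which it occurs contribute at most $C$ in all, with high probability.

It remains to treat the set $D$ of observations in the block with $|\Pi x_t|^2>\delta k$. We have

$$\delta k|D|\le\sum_D|\Pi x_t|^2\le4d\,\|X_D\|^2. \tag{C.3}$$

First, $\|X_D\|^2\le2n$ gives $|D|\le8dn/(\delta k)=o(n)$. There are only $e^{o(n)}$ sets of at most this size. With high probability all of them therefore satisfy $\|X_D\|^2\le\delta^3n/(4d)$, and (C.3) improves to $k|D|\le\delta^2n$. By (C.1) and (C.2), the members of $D$ not yet counted contribute at most $Ck(\delta^2+o(1))$. Summing over the blocks and taking $\delta$ small proves (ii). $\square$

*Proof of Theorem 4: lower bound.* We show that, for each $\eta>0$,

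$$I_b(k)-R(k)\ge(\lambda(\alpha)-5\eta)k\quad\text{with high probability.} \tag{C.4}$$

Fix an integer $J$, to be chosen below. Put $u_j=j/J$ and $t_j=\lfloor nu_j\rfloor$. Let $\nu_j=1/u_j-1/u_{j+1}$ for $1\le j<J$ and $\nu_J=1$, so that $\sum_{l\ge j}\nu_l=1/u_j$. For $u<1/J$, formula (2.2), Lemma 3, (C.1) and summation by parts give, for every order,

$$\frac{I(\pi,k)-R(k)}k\ge\sum_{t>un}\frac{w_t^2}t-\eta\ge\frac1n\sum_{j=1}^J\nu_jR(S_{t_j})-2J\sqrt u-\eta .$$

The vectors $\hat\theta_{t_j}-\theta$ lie in a bounded ball, which has a $\rho$-net of $e^{O(k)}$ points. Replacing one of them by its nearest net point raises the sum of squares by at most $2n\rho^2$. Choose $u$ and $\rho$ small. Then for every order there is a tuple $\Delta=(\Delta_1,\dots,\Delta_J)$, from a fixed list of $e^{O(k)}$ bounded tuples, such that

$$\frac{I(\pi,k)-R(k)}k\ge W_\Delta(\pi)-2\eta,\qquad W_\Delta(\pi)=\frac1n\sum_{j=1}^J\nu_j\sum_{t\le t_j}(\varepsilon_t-x_t^{\mathsf T}\Delta_j)^2. \tag{C.5}$$

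We must show that moving the fits away from $\theta$ brings no advantage. We use the fact that $|Z-z|$ is stochastically at least $|Z|$ for every real $z$.

*Case 1: $\lambda(\alpha)=\kappa$.* For $s>0$, the $j$th inner sum in (C.5) is at least

$$st_j-\sum_{i=1}^n\{s-(\varepsilon_i-x_i^{\mathsf T}\Delta_j)^2\}_+ .$$

The summands are independent and bounded, with mean at most $\mathsf E(s-Z^2)_+$. Take for $s$ the $u_j$-quantile of $Z^2$ if $j<J$, and a large number if $j=J$. Hoeffding's inequality then gives, with high probability and for all $\Delta$ and $\pi$,

$$W_\Delta(\pi)\ge\sum_j\nu_j\,\mathsf E\{Z^2;\,F(|Z|)\le u_j\}-\eta\ge\mathsf E\frac{Z^2}{F(|Z|)+1/J}-\eta .$$

For large $J$ this proves (C.4).

*Case 2: $\lambda(\alpha)>\kappa$.* Now $\alpha<\infty$, and $\lambda$ has at $\alpha$ a supporting line of slope $-1/\beta$, where $0<\beta<\infty$. Every coupling therefore satisfies

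$$\beta\,\mathsf E(Z^2/U)+\mathrm{MI}(Z,U)\ge D:=\beta\lambda(\alpha)+\alpha. \tag{C.6}$$

We use the standard exponential solution of an information minimization with given marginals (Csiszár, 1975). On the hyperplane $\sum_j\psi_j=0$ consider

$$G(\psi)=\mathsf E\ln\Big\{\frac1J\sum_j\exp(\psi_j-\beta Z^2/u_j)\Big\}.$$

Since $G(\psi)\ge\max_j\psi_j-\ln J-\beta J$, the minimum is attained. Fix a minimizer $\psi$. At this point the probabilities proportional to $\exp(\psi_j-\beta Z^2/u_j)$ all have mean $1/J$. Draw $j$ with these probabilities, and draw $U$ uniformly from $(u_{j-1},u_j]$. This is a coupling, and

$$-G(\psi)=\beta\,\mathsf E(Z^2/u_j)+\mathrm{MI}(Z,U)\ge\beta\,\mathsf E\frac{Z^2}{U+1/J}+\mathrm{MI}(Z,U).$$

The couplings form a weakly compact set, on which MI and each functional $\mathsf E\{Z^2/(U+\delta)\}$ are lower semicontinuous. Passing to a limit and then letting $\delta\downarrow0$, we get from (C.6) that $\liminf_{J\to\infty}(-G(\psi))\ge D$. Fix $J$ with $G(\psi)\le-D+\beta\eta$.

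Next put

$$\Phi(z_1,\dots,z_J)=\ln\Big\{\frac1J\sum_j\exp\Big(\psi_j+\sum_{l\ge j}z_l\Big)\Big\}.$$

This function is increasing and Lipschitz. Its mixed second derivatives are covariances of the nested indicators $1\{j\le l\}$, so they are nonnegative. For such a function and given integrable marginals, $\mathsf E\Phi$ is largest when all the arguments are nondecreasing functions of one random variable (Lorentz, 1953; Tchen, 1980).

Let $Y_i$ be the value of $\Phi$ at $z_l=-\beta\nu_l(\varepsilon_i-x_i^{\mathsf T}\Delta_l)^2$. Given $x_i$, the $l$th argument is stochastically at most $-\beta\nu_lZ^2$. The rearrangement inequality and monotonicity give

$$\mathsf EY_i\le\mathsf E\,\Phi(-\beta\nu_1Z^2,\dots,-\beta\nu_JZ^2)=G(\psi).$$

The $Y_i$ are independent, bounded above, and of bounded variance, so upper deviations of their average have probability exponentially small in $n$. With high probability, therefore, $\sum_iY_i\le n(-D+2\beta\eta)$ for all $\Delta$ in the list.

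The assignment of observations to the $J$ blocks under a uniform order can be produced from independent uniform labels, conditioned on the block sizes $t_j-t_{j-1}$. The conditioning event has probability $e^{-o(n)}$, and on it the $\psi$-values of the labels sum to $O(1)$. Hence

$$\mathsf E_\pi e^{-\beta nW_\Delta(\pi)}\le\exp\Big\{\sum_iY_i+o(n)\Big\}.$$

By Markov's inequality and a sum over the list,

$$\mathsf P_\pi\{\min_\Delta W_\Delta(\pi)\le\lambda(\alpha)-3\eta\}\le e^{-n(\alpha+\beta\eta)+o(n)}<e^{-b}$$

for large $n$. Together with (C.5), this proves (C.4).

*Proof of Theorem 4: upper bound.* By Lemma 2 there are a coupling and a number $\alpha'$ such that

$$\mathrm{MI}(Z,U)<\alpha'<\alpha,\qquad\mathsf E(Z^2/U)\le\lambda(\alpha)+\eta .$$

Let $f$ be its density with respect to the product of the marginals. We construct a random order in three parts. Put $N=3k$ and $V_t=\sum_{s\le t}\varepsilon_s^2$.

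*The start.* Choose $\rho$ with $k\rho\to0$ and $k/\rho=o(n)$. Reserve a pool consisting of the first $n_0$ observations, where $n_0=o(n)$ and $n_0\rho/k\to\infty$.

Let $v$ be the coordinate of $x$ along $\theta$, or any coordinate if $\theta=0$. The covariance matrix of $(v,y)$ has determinant one and bounded entries. Let $Q$ be the law under which $v$ is $N(0,\zeta^2)$, $y$ is $N(0,\rho^2)$, the orthogonal part of $x$ is standard normal, and the three are independent. For small fixed $\zeta$ and large $n$, the density of $Q$ relative to the true law is at most $1/(\zeta\rho)$. With probability tending to one, rejection sampling from the pool therefore yields $N$ independent observations of law $Q$. We process these first.

For $t\le N$, given the regressors, $e_t$ is centred normal with variance $\rho^2(1+m_t)$. Here $m_t$ is distributed as $\chi_j^2/\chi_{t-j}^2$, with $j=\min(t-1,k)$ and with independent numerator and denominator. Thus $\mathsf P(m_t>s)\le\sqrt{k/s}$. Truncation at a large multiple of $k^3$ gives $\sum_{t\le N}m_t=O_p(k^3)$. Consequently

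$$P_N=O_p(\rho^2k^3)=o_p(k),\qquad V_N\le(1+2|\theta|^2)\zeta^2N, \tag{C.7}$$

the latter with probability tending to one.

*The middle and the end.* Give each of the $n_1=n-n_0$ observations outside the pool an independent label $U_i$ with density $f(\varepsilon_i,\cdot)$. Process them by increasing label. Then process the rest of the pool in any order. The bounds below hold simultaneously for all orders of this last part.

Unconditionally the labels are independent and uniform. Represent their order statistics by partial sums of exponential variables. Since $N\to\infty$, the strong law gives $\max_inU_{(i)}/(N+i)\le1+o_p(1)$. The last part contributes $o_p(1)$ to $\sum\varepsilon_t^2/t$. For fixed $u<\frac12$, the law of large numbers thus gives

$$\sum_{t>N}\frac{\varepsilon_t^2}t\le\mathsf E\frac{Z^2}U+o_p(1),\qquad\sum_{N<t\le un}\frac{\varepsilon_t^2}t\le\mathsf E\Big(\frac{Z^2}U;\,U\le2u\Big)+o_p(1). \tag{C.8}$$

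*The early leverages.* For $N<t\le un$ we bound $\mu_t$ by a variable $\mu_t^*$ computed from fewer observations. If $t\le8k$, we use only the first $N$, and $\mu_t^*$ is distributed as $(\chi_{k-1}^2+\zeta^{-2}\chi_1^2)/\chi_{2k+1}^2$. If $t>8k$, we omit the first $N$, and $\mu_t^*$ is distributed as $\chi_k^2/\chi_{t-4k}^2$. In both cases $\mu_t^*$ is independent of the errors and labels of the middle part. The usual chi-square bounds give, for large $k$,

$$\mathsf E\{(\mu_t^*)^j;\ \mu_t^*>8k/t\}\le C(k/t)^je^{-ck}\qquad(j=1,2).$$

Also $e_t^2\le2\varepsilon_t^2+2\mu_tV_{t-1}$, so $p_t\le2\varepsilon_t^2\mu_t^*+2V_{t-1}(\mu_t^*)^2$. Bound the part $V_N$ of $V_{t-1}$ by (C.7), and take expectations given those errors and labels. The times with $\mu_t>8k/t$ are then seen to contribute

$$O_p\Big\{k^2e^{-ck}\Big(1+\sum_{N<t\le un}\varepsilon_t^2/t\Big)\Big\}=o_p(1)$$

to $\sum p_t$.

*The total penalty.* Put $g_t=8k/t$ for $t\le un$, and $g_t=k/t$ afterwards. By the preceding bounds and Lemma 3,

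$$I(\pi,k)-R(k)\le\sum_{t>N}g_tw_t^2+\eta k+o_p(k).$$

The weights $g_t$ decrease, and $\sum_{N<s\le t}w_s^2\le V_t$. Summation by parts therefore bounds the sum by $g_{N+1}V_N+\sum_{t>N}g_t\varepsilon_t^2$. Choose $\zeta$ and $u$ small in (C.7) and (C.8). With probability tending to one,

$$I(\pi,k)\le R(k)+(\lambda(\alpha)+3\eta)k. \tag{C.9}$$

*Counting the orders.* With probability tending to one we also have $\prod_if(\varepsilon_i,U_i)\le e^{\alpha'n}$. Hence, for data outside a set of vanishing probability, some choice of the first $N$ observations makes this inequality and (C.9) hold with probability at least $\frac12$ over the labels.

If the labels are instead uniform and independent of the data, the same event has probability at least $\frac12e^{-\alpha'n}$, and the middle part is in uniform order. The fraction of all orders satisfying (C.9) is thus at least

$$\tfrac12e^{-\alpha'n}\,\frac{n_1!\,(n_0-N)!}{n!}\ge\tfrac12e^{-\alpha'n}\,n^{-N}\binom n{n_0}^{-1}=e^{-\alpha'n-o(n)}.$$

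This exceeds $e^{-b}$ for large $n$. Hence $I_b(k)$ also satisfies (C.9), and Theorem 4 is proved. $\square$

*Proof of Theorem 5.* We return to the notation of (5.1). The first step is the standard one of Shibata (1981) and Breiman & Freedman (1983). Since $a_k>0$ for all $k$, we have $\min L\to\infty$.

Let $z$ be the vector of omitted signal, $\varepsilon$ the vector of errors, and $\Pi_k$ the projection onto the first $k$ regressors. Then

$$R(k)-|\varepsilon|^2=|z|^2+2\varepsilon^{\mathsf T}z-|\Pi_k(\varepsilon+z)|^2 .$$

Here $|z|^2$ is distributed as $a_k\chi_n^2$, and $|\Pi_k(\varepsilon+z)|^2$ as $(\sigma^2+a_k)\chi_k^2$. Given $\varepsilon$, the variable $\varepsilon^{\mathsf T}z$ is $N(0,a_k|\varepsilon|^2)$. On the event $|\varepsilon|^2\le2n\sigma^2$, the right-hand side therefore differs from $na_k-k\sigma^2$ by more than $\eta L(k)$ with probability at most $C(e^{-cL(k)}+e^{-cn})$. The sum of these bounds over $k\le n^\gamma$ tends to zero. Thus, uniformly in $k$,

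$$R(k)-|\varepsilon|^2=na_k-k\sigma^2+o_p(L(k)).$$

Choose $k_0\to\infty$ with $k_0=o(\min L)$. The bound (C.4) fails with probability $O(1/n)$ along every sequence of values $k\in[k_0,n^\gamma]$, and in particular along the worst one. With probability tending to one it therefore holds for all these $k$ at once. For $k<k_0$ we use $I_b(k)\ge R(k)$.

Put $L_\alpha(k)=na_k+(\lambda(\alpha)-1)k\sigma^2$. This is comparable to $L(k)$, since $\lambda(\alpha)>1$. We have shown that, uniformly in $k$,

$$I_b(k)-|\varepsilon|^2\ge(1-o_p(1))L_\alpha(k).$$

The minimizer of $L_\alpha$ tends to infinity, so Theorem 4 gives the matching upper bound at that point. Hence

$$L_\alpha(\hat k)/\min L_\alpha\to1\quad\text{in probability.} \tag{C.10}$$

For $\alpha=\alpha^*$ we have $L_\alpha=L$, and (C.10) is efficiency.

For $\alpha\ne\alpha^*$, choose $\theta$ with $a_k=k^{-q}$ for $k\ge1$, where $q=1/\gamma$. With $k=sn^{1/(q+1)}$,

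$$L_\alpha(k)=n^{1/(q+1)}\{s^{-q}+(\lambda(\alpha)-1)\sigma^2s\}.$$

The expression in braces has a unique minimizer $s(\alpha)$, and $s(\alpha)\ne s(\alpha^*)$. Both correspond to values of $k$ that are $o(n^\gamma)$. By (C.10), $\hat k/n^{1/(q+1)}\to s(\alpha)$ in probability. The ratio $L(\hat k)/\min L$ therefore converges to a number greater than one. $\square$
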